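# Posted Prices versus Lotteries in Repeated Auctions with a More Patient Seller: a Pisot Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller repeatedly sells a good to a strategic buyer who has a fixed private valuation and is less patient than she is. Vanunts and Drutsa showed that adaptive posted prices can then earn more than Myerson's constant price. We ask whether, when this gain is large, posted prices collect almost everything that arbitrary mechanisms with lotteries can collect. The answer depends on the arithmetic of the buyer's discount rate $\gamma_{\mathtt B}$: they do if and only if $1/\gamma_{\mathtt B}$ is smaller than 2 and is not a Pisot number. For finite games we compute the loss exactly at the golden ratio. The main tool is a new theorem on sums of distinct powers: in every non-Pisot base in $(1,2)$, the gaps between these sums tend to zero in measure.

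## 1 Introduction

A seller who meets one buyer once has no use for lotteries, because a posted price is optimal among all mechanisms [13, 15]. The same holds in a repeated sale with a fixed valuation and equal discounts. Vanunts and Drutsa [18] considered a seller who is more patient than the buyer. They reduced the search for the best deterministic pricing algorithm to the maximization of a multivariate functional, and found that this algorithm improves on the constant price. We ask how much such a seller gives up by using only posted prices.

The construction in [18] suggests where a loss could come from. It sorts the buyer's strategies by their discounted quantities $\sum_t a_t\gamma_{\mathtt B}^t$, $a_t\in\{0,1\}$, and its matrix is built from the gaps between consecutive quantities. A seller with lotteries can offer any quantity on any schedule. A seller with posted prices is confined to expansions in the base $\beta=1/\gamma_{\mathtt B}$. When $\beta\le2$ every quantity has such an expansion, so one might expect the restriction to be harmless. However, a patient seller also cares about when the zeros of the expansion occur.

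Our main result (Th. 1) determines exactly when the restriction is asymptotically harmless. Recall that a *Pisot number* is a real algebraic integer greater than 1 whose other conjugates lie in the open unit disc. There are three cases.

- If $\beta<2$ is not Pisot, posted prices earn a $1-o(1)$ share of the optimal revenue along every sequence of valuation distributions on which the optimal gain over Myerson's pricing tends to infinity (Sec. 4).
- If $\beta\le2$ is Pisot, their share on equal-revenue distributions stays bounded away from both 0 and 1 (Sec. 3).
- If $\beta>2$, that share tends to 0 (Sec. 3).

Thus lotteries are asymptotically useless at $\gamma_{\mathtt B}=0.618$ and at $\gamma_{\mathtt B}=0.619$, but are worth a constant factor at $\gamma_{\mathtt B}=(\sqrt5-1)/2$. In long finite games with an undiscounted seller, the corresponding share is exactly $2/\sqrt5$ in the limit (Sec. 5).

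The first case is the hard one. Feng [7] proved that for non-Pisot $\beta\in(1,2)$ *some* gaps between sums of distinct powers of $\beta$ are arbitrarily small. Pricing needs *almost all* of the length to lie in small gaps. We prove this for every such $\beta$ (Th. 3).

## 2 Problem statement and preliminaries

**Setup.** We use the game of [18], with rounds numbered $t=0,1,\dots$. The horizon is infinite until Sec. 5. Write $\gamma=\gamma_{\mathtt B}$ and $\delta=\gamma_{\mathtt S}$ for the buyer's and the seller's rates, assume $0<\gamma<\delta<1$, and put
$$\beta=1/\gamma,\quad \alpha=\frac{\ln\delta}{\ln\gamma}\in(0,1),\quad b_t=(1-\gamma)\gamma^t,\quad s_t=(1-\delta)\delta^t,\quad \rho_t=s_t/b_t .$$
The buyer weights his utility in round $t$ by $b_t$, and the seller weights her revenue by $s_t$. The ratio $\rho_t$ increases. The valuation $V\sim D$ is nonnegative and has a finite positive mean.

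A *pricing algorithm* assigns a nonnegative price to each finite string $\mathfrak n$ of past decisions (1 for accept, 0 for reject). A *mechanism* is any committed protocol, possibly with messages and randomization, that in each round allocates at most one good and charges a nonnegative payment. The buyer may leave for good before any round. He plays a best response, measurable in his valuation, and breaks ties in the seller's favor (but see Remark 2).

Let $\mathrm{Post}(D)$ and $\mathrm{Mech}(D)$ be the suprema of the expected revenue over pricing algorithms and over mechanisms. The best constant price earns $\mathrm{Mye}(D)=\sup_p p\,\mathbb P[V\ge p]$.

**Notations and auxiliary definitions.** A *plan* is a sequence $\mathbf x=(x_t)$ of allocation probabilities. Plans with entries in $\{0,1\}$ are the buyer strategies of [18]. Let $q_t=\sum_{j<t}b_jx_j$, and call $q=q(\mathbf x)=\sum_jb_jx_j$ the *quantity* of the plan. The seller's weight of its last $\Delta$ units is
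$$\Psi(\mathbf x,\Delta)=\sum_t\rho_t\,\big|(q_t,q_{t+1}]\cap(q-\Delta,q]\big| .$$

Let $\varphi$ be the piecewise linear function on $[0,\infty)$ with $\varphi(0)=0$ and vertices $(\gamma^t,\delta^t)$, $t\in\mathbb Z$. It has slope $\rho_t$ on $[\gamma^{t+1},\gamma^t]$, so it is concave, and $\delta x^\alpha\le\varphi(x)\le x^\alpha$. Filling the latest rounds first shows that $\sum_t\rho_t\mu_t\le\varphi(\sum_t\mu_t)$ whenever $0\le\mu_t\le b_t$. Hence
$$\Psi(\mathbf x,\Delta)\le\varphi(\Delta),\qquad\text{while}\qquad \Psi(\mathfrak n1^\infty,\Delta)\ge\varphi\big(\min\{\Delta,\gamma^{|\mathfrak n|}\}\big).\tag{1}$$

A *menu* is a measurable map $v\mapsto\mathbf x(v)$ such that $Q(v)=q(\mathbf x(v))$ is nondecreasing. It is *deterministic* if all its plans are strategies. Its revenue from valuation $v$ is defined as
$$R(v)=\int_0^v\Psi\big(\mathbf x(v),Q(v)-Q(u)\big)\,du .$$
This is Myerson's payment, deferred for as long as the buyer's right to leave permits. The next lemma makes this precise (App. A.1).

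**Lemma 1.** *$\mathrm{Post}(D)$ is the supremum of $\mathbb E R(V)$ over deterministic menus, and $\mathrm{Mech}(D)$ is its supremum over all menus. Moreover, with $Q$ ranging over nondecreasing maps $\mathbb R_+\to[0,1]$,*
$$\mathrm{Mech}(D)=\sup_Q\ \mathbb E\int_0^V\varphi\big(Q(V)-Q(u)\big)\,du.\tag{2}$$

By (1), posted prices are efficient at the scale $\gamma^n$ when they sell quantities from the set
$$Y_n=\{q(\mathfrak n1^\infty):|\mathfrak n|=n\}.$$
The *gaps* of $Y_n$ are the components of $[0,1]\setminus Y_n$. If $\beta\le2$, the intervals $[y-\gamma^n,y]$, $y\in Y_n$, cover $[0,1]$.

**Research question.** Does the optimality of posted prices survive, to first order, when the seller's patience is worth a lot?

**Definition 1.** Posted prices are *asymptotically optimal* for $(\gamma,\delta)$ if for every $\varepsilon>0$ there is $C$ such that
$$\mathrm{Post}(D)\ge(1-\varepsilon)\,\mathrm{Mech}(D)-C\,\mathrm{Mye}(D)\quad\text{for all }D.$$
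Equivalently, $\mathrm{Post}/\mathrm{Mech}\to1$ whenever $\mathrm{Mech}/\mathrm{Mye}\to\infty$.

**Theorem 1.** *Let $0<\gamma<\delta<1$. Posted prices are asymptotically optimal if and only if $\beta=1/\gamma$ is smaller than 2 and is not a Pisot number.*

The two directions are Th. 2 and Th. 4 below.

**Related work.** The closest pricing papers are [18] and Zuo [19]. Zuo studies the worst-case regret model of Amin et al. [2]. For a fixed discount, he shows that menus of lotteries achieve bounded regret, whereas posted prices incur $\Omega(\log\log T)$. He also proves that posted prices are equivalent to deterministic direct mechanisms. The deferral of payments behind Lemma 1 appears in that proof and in [18, Prop. 1]. Deng et al. [4] compare prices with lotteries in the sale of a single good to an impatient buyer. Replacing randomization by a deterministic sequence of actions is a classical device in repeated games [8]. We know of no earlier result in which the answer depends on the algebraic nature of the discount rate.

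The gaps between consecutive sums of distinct powers of $\beta\in(1,2)$ were studied by Erdős, Joó and Komornik [5]. They are bounded below for Pisot $\beta$ [9]. For all other $\beta$ their lower limit is zero, as Feng [7] proved, building on Akiyama and Komornik [1]. They tend to zero if $\beta<\sqrt2$ and $\beta^2$ is not Pisot [7], and they never do if $\beta\ge(1+\sqrt5)/2$ [6]. Finer statistics of expansions are known under extra hypotheses, such as absolute continuity of the Bernoulli convolution [10, 11]. Th. 3 needs no such hypothesis and covers the whole interval $(1,2)$.

Its proof uses Feng's theorem and a smoothed version of the random $\beta$-transformation [3], whose invariant density we construct by the Lasota–Yorke method [12]. It also uses Pisot's theorem [14], applied to products of cosines in the manner of Salem [16].

## 3 Lotteries matter: the case of Pisot $\beta$ or $\beta>2$

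**The benchmark.** Let $E_L$ be the equal-revenue distribution on $[1,e^L]$, for which $\mathbb P[V\ge p]=1/p$ on that interval and $\mathrm{Mye}(E_L)=1$. Concavity of $\varphi$ suggests spreading the quantity evenly in $\ln v$. This earns about
$$\Lambda(L)=L\int_0^\infty e^{-y}\varphi(y/L)\,dy,\qquad \delta\,\Gamma(1+\alpha)L^{1-\alpha}\le\Lambda(L)\le\Gamma(1+\alpha)L^{1-\alpha}.$$

**The obstruction.** Take $n$ with $\gamma^n\approx1/L$. To approach $\Lambda(L)$, a pricing algorithm must do two things. It must avoid rejections in the rounds just after $n$, so most quantities must lie very close to $Y_n$. It must also let the quantity grow in steps much smaller than $\gamma^n$. For Pisot $\beta$, distinct points of $Y_n$ are at least a constant times $\gamma^n$ apart, and the two requirements conflict.

For $\beta>2$ there is a cruder obstruction: round $t$ has only $2^t$ prices. Both arguments are carried out in App. A.2.

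**Theorem 2.** *As $L\to\infty$, $\mathrm{Mech}(E_L)=\Lambda(L)+O(1)$. Furthermore:*

*(a) if $\beta\le2$ is Pisot, there is $c>0$ such that $c\le\mathrm{Post}(E_L)/\mathrm{Mech}(E_L)\le1-c$ for all large $L$;*

*(b) if $\beta>2$, there is $c>0$ such that $\mathrm{Post}(E_L)/\mathrm{Mech}(E_L)=O(L^{-c})$.*

## 4 Non-Pisot $\beta<2$: reduction to the gaps between quantities

**Gaps vanish in measure.** Let $f_n(x)=\beta^n\,\mathrm{dist}(x,Y_n)$. The set $Y_{n+1}$ is the union of two overlapping scaled copies of $Y_n$, so a suitable average of $f_n$ decreases with $n$. Its decrements are summable, and they bound the disagreement between the overlapping copies.

Feng's theorem supplies two copies that nearly coincide. It follows that some small $d>0$ is an approximate period of $f_n$, with errors summable over $n$. Summability lets us combine these periods across scales: in units of $\gamma^n$, a random sum of the numbers $d\beta^j$ is still an approximate period. By Pisot's theorem, averaging over these sums suppresses every nonzero frequency. So $f_n$ varies slowly, and a distance function can vary slowly only where it is small. The full proof is in App. A.3.

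**Theorem 3.** *Let $\beta\in(1,2)$ be non-Pisot. For every $\varepsilon>0$, the total length of the gaps of $Y_n$ that are longer than $\varepsilon\gamma^n$ tends to zero as $n\to\infty$.*

In the language of [5], the gaps longer than $\varepsilon$ between sums of distinct powers of $\beta$ fill a subset of $\mathbb R_+$ of density zero. By [9], this property characterizes the non-Pisot numbers in $(1,2)$.

**Removing the lotteries.** Start from a nearly optimal $Q$ in (2). We group valuations into geometric cells and smooth the increments of $Q$, so that each cell has its own scale $\gamma^n$. We then shift all quantities by one random amount and round each to the corresponding $Y_n$. By Th. 3, the rounding error is usually negligible at fine scales. Only a bounded number of cells have a coarse scale, and each contributes at most $\mathrm{Mye}(D)$. This gives the following two statements (App. A.4).

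**Theorem 4.** *Let $\beta\in(1,2)$ be non-Pisot. For every $\varepsilon>0$ there is $C=C(\gamma,\varepsilon)$ such that, for all $\delta\in(\gamma,1)$ and all $D$,*
$$\mathrm{Post}(D)\ge(1-\varepsilon)\,\mathrm{Mech}(D)-C\,\mathrm{Mye}(D).$$

**Corollary 1.** *For such $\beta$, the supremum of $\mathrm{Post}(D)/\mathrm{Mye}(D)$ over distributions on $[1,e^L]$ is $(1+o(1))\Lambda(L)$.*

Corollary 1 gives the exact first-order size of the largest gain over constant pricing, a gain that [18] examines numerically for particular distributions.

**Remark 1.** Th. 4 applies to every rational $\gamma\in(1/2,1)$. It also applies to every $\gamma\in(0.755,1)$, since the least Pisot number is $1.3247\ldots$ [17]. The condition differs from the regularity assumed in [18], which asks that distinct strategies have distinct quantities. For example, the root $\beta>1$ of $\beta^4=\beta^2+1$ gives a non-regular discount but is not Pisot.

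**Remark 2.** Th. 4 remains true if the buyer breaks ties in pricing algorithms adversarially (App. A.4).

## 5 Finite games: an explicit loss at the golden ratio

Consider $T$ rounds with the weights of [18], namely $b_t=\gamma^t$ and $s_t=\delta^t$ for $0\le t<T$, where $\gamma<\delta\le1$. Put $\Gamma^{\mathtt B}=\sum_{t<T}\gamma^t$. Let $G_T$ be the supremum over $D$ of the optimal posted-price revenue divided by $\mathrm{Mye}(D)$. Let $\bar G_T$ be the same supremum for mechanisms.

With lotteries, the seller can arrange that the final units of any quantity are sold in the last round, where $\rho_t$ is largest. Posted prices match this except on wide gaps between quantities. At the golden ratio these gaps can be counted (App. A.5). Below, $\mathrm{Fib}_1=\mathrm{Fib}_2=1,\dots$ are the Fibonacci numbers.

**Theorem 5.** *We have $\bar G_T=\Gamma^{\mathtt B}(\delta/\gamma)^{T-1}$. If $\beta\in(1,2)$ is not Pisot, then $G_T/\bar G_T\to1$ as $T\to\infty$. If $\beta=(1+\sqrt5)/2$, then*
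$$G_T=(\mathrm{Fib}_{T+2}-1)\,\delta^{T-1}+(\mathrm{Fib}_{T+1}-1)\,\gamma^2\delta^{T-2},\qquad \frac{G_T}{\bar G_T}\to1-\Big(1-\frac\gamma\delta\Big)\frac{\gamma^2}{1+\gamma^2}.$$

For $\delta=1$ the last limit is $2/\sqrt5\approx0.894$. Pisot numbers are countable, so the limit equals 1 at discount rates arbitrarily close to this one.

## 6 Conclusions

When a more patient seller can gain a lot over Myerson's pricing, posted prices collect almost all of the gain, unless $1/\gamma_{\mathtt B}$ exceeds 2 or is a Pisot number. The statement is asymptotic, and we claim no discontinuity for a fixed distribution and horizon. Two questions remain open. Our proof of Th. 3 gives no rate, so the constant in Th. 4 is not explicit. We also do not know the exact size of the Pisot loss in the infinite game.

## A Missing proofs

### A.1 Proof of Lemma 1

*Upper bound.* Fix a mechanism. Let $x_t(v)$ be the expected allocation of valuation $v$ in round $t$, and let $P_t$ be his expected $b$-weighted payment before round $t$. The optimal surplus $S$ is convex, has subgradient $Q(v)$ at $v$, and satisfies $S(0)=0$. So $v\mapsto\mathbf x(v)$ is a menu, deterministic in the case of a pricing algorithm, and $S(v)=\int_0^vQ$.

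A buyer with valuation $u$ can imitate $v$ before round $t$ and then leave. Hence $uq_t-P_t\le S(u)$. Maximizing over $u\in[0,v]$ gives
$$P_t\ge C_t:=\int_0^v(q_t-Q(u))^+du,$$
with equality at $t=0$ and $t=\infty$. The revenue from $v$ is
$$\sum_t\rho_t(P_{t+1}-P_t)=\rho_0P_\infty+\sum_{t\ge1}(\rho_t-\rho_{t-1})(P_\infty-P_t)\le\sum_t\rho_t(C_{t+1}-C_t)=R(v).$$

*Implementation.* Fix a menu. Giving the plan $1^\infty$ to all $v\ge\bar v$ leaves $R$ unchanged below $\bar v$. Letting $\bar v\to\infty$, it suffices to treat menus truncated in this way. Then $\theta(y)=\inf\{v:Q(v)\ge y\}$ is bounded on $(0,1]$, and
$$C(q):=\int_0^q\theta(y)\,dy=\int_0^\infty(q-Q(u))^+du.$$

Let the buyer choose a plan from the menu. In round $t$, with probability $x_t$, offer him the good at the mean value of $\theta$ on $(q_t,q_{t+1}]$. For a deterministic menu, use instead the *tariff algorithm*: in round $t$, if the quantity bought so far is $q$, post the mean value of $\theta$ on $(q,q+b_t]$.

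In both cases no behavior gives valuation $v$ more than $\int_0^1(v-\theta)^+$. Following $\mathbf x(v)$ attains this bound, because $\theta\le v$ on $(0,Q(v)]$ and $\theta\ge v$ on $(Q(v),1]$. It yields $P_t=C(q_t)=C_t$, and so the revenue $R(v)$. Every price paid is at most $v$.

Finally, each $q\in(0,1]$ is the quantity of a plan $(0,\dots,0,x,1,1,\dots)$, for which $\Psi=\varphi$ on $[0,q]$. Together with (1), this proves (2). ∎

### A.2 Proof of Theorem 2

Here $c_1,c_2,\dots$ are positive constants depending only on $\gamma$ and $\delta$.

*The benchmark.* For a menu, put $\Delta=\Delta(z,y)=Q(e^z)-Q(e^{z-y})$. Under $E_L$,
$$\mathbb ER(V)=\int_0^L\!\!\int_0^\infty e^{-y}\,\Psi(\mathbf x(e^z),\Delta)\,dy\,dz+e^{-L}R(e^L),$$
and the last term lies in $[0,1]$. Write $\xi=y/L$ and define
$$\mathrm{Def}(z,y)=\varphi(\xi)+\varphi'_+(\xi)(\Delta-\xi)-\Psi(\mathbf x(e^z),\Delta).$$
By concavity and (1), $\mathrm{Def}\ge\varphi(\Delta)-\Psi\ge0$. Since $\int_0^L\Delta\,dz\le y$,
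$$\mathbb ER(V)\le\Lambda(L)+1-\int_0^L\!\!\int_0^\infty e^{-y}\,\mathrm{Def}\,dy\,dz.\tag{3}$$
In the other direction, take $Q(e^z)=z/L$ on $[0,L]$ in (2). This earns at least $\Lambda(L)-\int_0^\infty ye^{-y}(y/L)^\alpha dy$. Thus $\mathrm{Mech}(E_L)=\Lambda(L)+O(1)$.

*Part (a), upper bound.* We use three facts.

(i) *Distinct points of $Y_n$ are at least $\sigma\gamma^n$ apart, for some $\sigma\in(0,1]$ independent of $n$* (Garsia [9]). Their difference is $\gamma^n(\beta-1)P(\beta)$, where the polynomial $P$ has coefficients in $\{0,\pm1\}$. The norm of $P(\beta)$ is a nonzero integer, and $|P(\beta')|\le1/(1-|\beta'|)$ at every other conjugate $\beta'$.

(ii) *Call $(z,y)$ unbalanced if $\Delta\notin(\gamma^2\xi,\beta^2\xi)$. Then $\mathrm{Def}\ge c_1\xi^\alpha$.* Let $\xi\in[\gamma^{j+1},\gamma^j)$. Then $\Delta\ge\gamma^{j-1}$ or $\Delta\le\gamma^{j+2}$. The tangent at $\xi$ exceeds $\varphi(\Delta)$ by at least $(\rho_j-\rho_{j-1})b_{j-1}$ in the first case, and by at least $(\rho_{j+1}-\rho_j)b_{j+1}$ in the second. Both are constant multiples of $\delta^j\ge\xi^\alpha$.

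(iii) *If $x_t=0$ and $\Delta\ge\gamma^t$, then $\varphi(\Delta)-\Psi(\mathbf x,\Delta)\ge(1-\gamma/\delta)s_t$.* Add the unused round $t$ to the masses that define $\Psi$. This gives $\Psi+s_t\le\varphi(\Delta+b_t)\le\varphi(\Delta)+\rho_{t-1}b_t$.

Fix a deterministic menu. Choose $n$ with $\gamma^n\le1/L<\gamma^{n-1}$, put $y_0=\sigma\gamma^3/4$, and choose $N$ with $\gamma^N\le\gamma^2y_0$. Call $z\in[0,L]$ *clean* if $\mathbf x(e^z)$ accepts in all rounds $n,\dots,n+N-1$.

Suppose that the unclean points have measure at least $L/4$. Let $z$ be unclean and $y\in[\beta^2,\beta^2+1]$. Either $(z,y)$ is unbalanced, or $\Delta>1/L\ge\gamma^n$ and (iii) applies. In both cases $\mathrm{Def}\ge c_2L^{-\alpha}$.

Suppose instead that they have measure less than $L/4$. For each $y\in[y_0,2y_0]$ and large $L$, the points $z$ such that $z$ and $z-y$ are both clean have measure at least $L/4$. The quantity at a clean point lies at most $\gamma^{n+N}$ below a point of $Y_n$. By (i), for such $z$ either
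$$\Delta\le\gamma^{n+N}\le\gamma^2\xi\qquad\text{or}\qquad\Delta\ge\sigma\gamma^n/2\ge\beta^2\xi .$$
So $(z,y)$ is unbalanced, and $\mathrm{Def}\ge c_3L^{-\alpha}$.

In either case (3) gives $\mathbb ER(V)\le\Lambda(L)+1-c_4L^{1-\alpha}$.

*Part (a), lower bound.* With the same $n$, give valuation $e^z$, $z\in[0,L]$, a strategy $\mathfrak n1^\infty$, $|\mathfrak n|=n$, whose quantity is the least point of $Y_n\cap[z/L,1]$. Give $0^\infty$ to lower valuations and $1^\infty$ to higher ones. For $z\in[2,L]$ and $y\ge2$ we have $\Delta\ge2/L-\gamma^n\ge\gamma^n$. By (1), the revenue is at least $(L-2)e^{-2}\delta^n\ge c_5L^{1-\alpha}$.

*Part (b).* In the tariff algorithm nobody pays a price above his valuation. So each node collects at most $\mathrm{Mye}(E_L)=1$ in expectation, and each round collects at most $\mathbb EV=1+L$. For $a\in(0,1)$ it follows that
$$\mathrm{Post}(E_L)\le\sum_ts_t\min\{2^t,1+L\}\le(1+L)^{1-a}\sum_ts_t2^{at}.$$
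Since $\delta2^\alpha<\delta\beta^\alpha=1$, the series converges for some $a>\alpha$. ∎

### A.3 Proof of Theorem 3

We use two published results.

- **Feng** [7, Th. 1.2]. If $\beta\in(1,2)$ is not Pisot, the values at $\beta$ of polynomials with coefficients in $\{0,\pm1\}$ are dense in $\mathbb R$.
- **Pisot** [14]; see also [16]. If $\beta>1$ and $\sum_j\mathrm{dist}(\lambda\beta^j,\mathbb Z)^2<\infty$ for some real $\lambda\ne0$, then $\beta$ is Pisot.

Let $g_0(x)=\gamma x$ and $g_1(x)=\gamma x+1-\gamma$. For a word $w$ of length $k$, let $g_w=g_{w_0}\circ\dots\circ g_{w_{k-1}}$, so that $g_w(x)=\sum_{t<k}b_tw_t+\gamma^kx$. Then $Y_n=\{g_w(1):|w|=n\}$. The intervals $g_w([0,1])$ of a given level cover $[0,1]$. So every nondegenerate subinterval of $[0,1]$ contains some $g_w([0,1])$.

On $[0,1]$ put $f_n=\beta^n\,\mathrm{dist}(\cdot,Y_n)$, so that $0\le f_n\le1$. On at least half of any gap longer than $\varepsilon\gamma^n$ we have $f_n\ge\varepsilon/4$. It therefore suffices to show that $f_n\to0$ in measure. Since $g_i(Y_n)\subset Y_{n+1}$, both terms of
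$$e_n=\sum_{i=0,1}(f_n-f_{n+1}\circ g_i)$$
are nonnegative.

**Step 1: invariant densities.** Let $0\le c<(2\gamma-1)/(2\gamma)$, so that $g_1(c)<g_0(1-c)$. Let $\chi_0$ equal 1 to the left of $g_1(c)$, equal 0 to the right of $g_0(1-c)$, and be linear in between. Put $\chi_1=1-\chi_0$ and
$$\mathcal Lh=\gamma\sum_{i}(\chi_ih)\circ g_i .$$
This operator preserves the set of probability densities supported in $[c,1-c]$. For the total variation on $\mathbb R$, the product rule gives
$$\mathrm{Var}(\mathcal Lh)\le\gamma\,\mathrm{Var}(h)+2\gamma\|\chi_0'\|_\infty\|h\|_1 .$$
So the Cesàro averages of the iterates of the uniform density have uniformly bounded variation. By Helly's theorem they have a limit point $h$ in $L^1$. It is a density of bounded variation on $[c,1-c]$, and $\mathcal Lh=h$. In particular, $h$ is bounded, and it is bounded below by a positive constant on some interval. (Bounds on densities are meant almost everywhere.)

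Put $k_i=\gamma(\chi_ih)\circ g_i$. Then $k_0+k_1=h$, and every bounded measurable $F$ satisfies
$$\int Fh=\sum_i\int(F\circ g_i)\,k_i.\tag{4}$$

**Step 2: the defects are summable.** Take $c=0$. Choose $w$ such that $h$ has a positive lower bound on $g_w([0,1])$. Each $g_i$ maps $(0,1)$ into itself, and $\chi_i\circ g_i$ is continuous and positive there. Iterating $h\ge\gamma(\chi_ih)\circ g_i$ along $w$ shows that $h$ has a positive lower bound on each compact subset of $(0,1)$. The same then holds for $k_0$ and $k_1$. By (4),
$$\sum_i\int(f_n-f_{n+1}\circ g_i)\,k_i=\int f_nh-\int f_{n+1}h .$$
The right side telescopes. Hence, for every compact $K\subset(0,1)$ and every word $w$,
$$\sum_n\int_Ke_n<\infty,\qquad\sum_n\int_K|f_n-f_{n+|w|}\circ g_w|<\infty.\tag{5}$$
The second bound follows from the first by adding the letters of $w$ one at a time.

**Step 3: an approximate period.** From now on fix an admissible $c>0$, its density $h$, and $K=[c,1-c/2]$. By Feng's theorem there is a polynomial $P$ with coefficients in $\{0,\pm1\}$ such that $d=(\beta-1)P(\beta)$ lies in $(0,c(1-\gamma)/2]$. Choose words $w,w'$ of a common length $k$ with $P(\beta)=\sum_{t<k}(w'_t-w_t)\beta^{k-1-t}$. Then $g_{w'}(x)=g_w(x+d)$. Applying (5) to $w$ and $w'$ shows that the numbers
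$$p_n=\int_{K\cap(K-d)}|f_n(x+d)-f_n(x)|\,dx$$
are summable.

**Step 4: combining scales.** Fix $m$, and let $\eta_j$ be independent fair bits. Define $t_m=0$ and $t_{n+1}=\gamma t_n+d\eta_{n+1}$. Then $0\le t_n\le d/(1-\gamma)\le c/2$. For $n\ge m$ put
$$A_n=\mathbb E\int|f_n(x+t_n)-f_n(x)|\,h(x)\,dx .$$
The triangle inequality gives
$$A_{n+1}\le\|h\|_\infty p_{n+1}+\mathbb E\int|f_{n+1}(x+\gamma t_n)-f_{n+1}(x)|\,h(x)\,dx .$$
By (4) and the identity $g_i(x)+\gamma t=g_i(x+t)$, the last term equals
$$\sum_i\mathbb E\int\big|f_{n+1}(g_i(x+t_n))-f_{n+1}(g_i(x))\big|\,k_i(x)\,dx\ \le\ A_n+2\|h\|_\infty\int_Ke_n .$$
Since $A_m=0$,
$$\sup_{n\ge m}A_n\le\epsilon_m:=\|h\|_\infty\sum_{n\ge m}\Big(p_{n+1}+2\int_Ke_n\Big),\qquad\epsilon_m\to0.\tag{6}$$

**Step 5: slow variation.** Let $F_n(z)=f_n(\gamma^nz)=\mathrm{dist}(z,\beta^nY_n)$ on $[0,\beta^n]$. Extend it to a 1-Lipschitz function $\mathbb R\to[0,1]$ that vanishes outside $[-1,\beta^n+1]$. Put
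$$\tilde F_n(z)=\mathbb EF_n(z+\beta^nt_n),\qquad\text{where}\quad\beta^nt_n=d\sum_{j=m+1}^n\eta_j\beta^j .$$
Fix a real $s$ and write $\nabla_sF=F(\cdot+s)-F$. By Plancherel's identity,
$$\|\nabla_s\tilde F_n\|_2^2\le\big(\|F_n\|_2^2+\|F_n'\|_2^2\big)\sup_\xi U_n(\xi)\le2(\beta^n+2)\sup_\xi U_n(\xi),$$
where
$$U_n(\xi)=\frac{|e^{2\pi i\xi s}-1|^2}{1+4\pi^2\xi^2}\prod_{j=m+1}^n\cos^2(\pi\xi d\beta^j).$$
The functions $U_n$ are continuous, decrease with $n$, and vanish at $0$ and at infinity. By Pisot's theorem, the product tends to zero for each $\xi\ne0$. Dini's theorem on $\mathbb R\cup\{\infty\}$ gives $\sup U_n\to0$.

Let $h\ge\kappa>0$ on an open interval, and let $J$ be a nondegenerate compact subinterval of it. For large $n$, (6) and the Cauchy–Schwarz inequality give
$$\beta^{-n}\int_{\beta^nJ}|\nabla_sF_n|\le\frac{2\epsilon_m}{\kappa}+\beta^{-n/2}\|\nabla_s\tilde F_n\|_2 .$$
The left side does not depend on $m$. Letting $n\to\infty$ and then $m\to\infty$ shows that it tends to zero, for every $s$.

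**Step 6: conclusion.** Let $s>0$ and $z\in[0,\beta^n]$. If $F_n(z)\ge s$, a step of length $s$ toward the nearest point of $\beta^nY_n$ lowers $F_n$ by exactly $s$. Hence
$$s\,\mathbf 1\{F_n(z)\ge s\}\le|\nabla_sF_n(z)|+|\nabla_{-s}F_n(z)| .$$
By Step 5, $f_n\to0$ in measure on $J$. Choose $w$ with $g_w([0,1])\subset J$. By (5), $f_n\to0$ in measure on every compact subset of $(0,1)$, and therefore on $[0,1]$. ∎

### A.4 Proofs of Theorem 4, Corollary 1 and Remark 2

Fix $\varepsilon\in(0,1/7)$. We prove Th. 4 with $7\varepsilon$ in place of $\varepsilon$. Put $\lambda=1+\varepsilon$ and, for $k\in\mathbb Z$ and $i\ge1$,
$$I_k=[\lambda^k,\lambda^{k+1}),\qquad r_k=\lambda^k\,\mathbb P[V\in I_k]\le\mathrm{Mye}(D),\qquad\omega_i=\varepsilon\lambda^{-i}.$$
Note that $\sum_i\omega_i=1$. A menu that gives the cell $I_k$ a plan $\mathbf x^k$ of quantity $y_k$ earns
$$\sum_kr_k\sum_{i\ge1}\omega_i\,\Psi(\mathbf x^k,y_k-y_{k-i}).\tag{7}$$
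Call a nonnegative sequence $m=(m_k)_{k\in\mathbb Z}$ *feasible* if $\sum_km_k\le1$. Write $M_{k,i}=m_k+\dots+m_{k-i+1}$ and
$$\Phi_N(m)=\sum_kr_k\sum_{i=1}^N\omega_i\,\varphi(M_{k,i}).$$
By (2), $\Phi_\infty(m)\le\mathrm{Mech}(D)$ for every feasible $m$.

**Step 1: discretization.** Given $Q$, set $m_k=Q(\lambda^{k+1})-Q(\lambda^k)$. If $v\in I_k$ and $u\in I_{k-i+1}$, then $Q(v)-Q(u)\le M_{k,i}$. Since $|I_{k-i+1}|=\lambda^{k+1}\omega_i$, we obtain $\sup_m\Phi_\infty(m)\ge\mathrm{Mech}(D)/\lambda$.

For each $i$, the sequence $(M_{k,i}/i)_k$ is feasible, and $\varphi(x)\le i\varphi(x/i)$. Hence $\sum_kr_k\varphi(M_{k,i})\le i\,\mathrm{Mech}(D)/\omega_1$. Choose $N=N(\varepsilon)$ with $\sum_{i>N}i\omega_i\le\varepsilon\omega_1$. Then some feasible $m\ne0$ satisfies $\Phi_N(m)\ge(1-2\varepsilon)\mathrm{Mech}(D)$.

**Step 2: smoothing.** Replace $m_k$ by
$$\frac{(1-\varepsilon)^2}{1+\varepsilon}\sum_j\varepsilon^{|k-j|}m_j\ \ge\ (1-3\varepsilon)m_k,$$
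and keep the same notation. Now $m_k>0$, $\sum_km_k\le1-\varepsilon$, and $m_{k-1}\le m_k/\varepsilon$. With $A=N\varepsilon^{-N}$, and using the concavity of $\varphi$, we have
$$M_{k,i}\le Am_k\quad(i\le N),\qquad\Phi_N(m)\ge(1-5\varepsilon)\,\mathrm{Mech}(D).$$

**Step 3: rounding.** By Th. 3 there is $n_0$ such that, for all $n\ge n_0$, the gaps of $Y_n$ longer than $(\varepsilon\gamma/A)\gamma^n$ have total length at most $\varepsilon^2$. Call $k$ *fine* if $Am_k\le\gamma^{n_0}$, and in that case define $n_k\ge n_0$ by $\gamma^{n_k+1}<Am_k\le\gamma^{n_k}$. At most $A\beta^{n_0}$ indices are not fine, and each contributes at most $\mathrm{Mye}(D)$ to $\Phi_N(m)$.

Draw $\zeta$ uniformly from $[0,\varepsilon]$. Put $z_k=\zeta+\sum_{j\le k}m_j$ and $W_k=(z_k-\varepsilon m_k,z_k]$. These windows lie in $(0,1]$, are disjoint, and increase with $k$. Call a fine $k$ *good* if $W_k$ meets $Y_{n_k}$. If a fine $k$ is not good, then $z_k$ lies in a gap of length at least $\varepsilon m_k>(\varepsilon\gamma/A)\gamma^{n_k}$. This has probability at most $\varepsilon$.

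Give each cell $I_k$ a strategy $\mathfrak n1^\infty$ with quantity $y_k\in W_k$, taking $|\mathfrak n|=n_k$ when $k$ is good. This is possible because $\bigcup_nY_n$ is dense in $[0,1]$. The result is a deterministic menu with $y_k-y_{k-i}\ge(1-\varepsilon)M_{k,i}$. For good $k$ and $i\le N$ we have $M_{k,i}\le\gamma^{n_k}$, so (1) yields
$$\Psi(\mathbf x^k,y_k-y_{k-i})\ge(1-\varepsilon)\,\varphi(M_{k,i}).$$
Insert this in (7) and average the resulting bound over $\zeta$. By Lemma 1,
$$\mathrm{Post}(D)\ge(1-\varepsilon)^2\big(\Phi_N(m)-A\beta^{n_0}\mathrm{Mye}(D)\big)\ge(1-7\varepsilon)\,\mathrm{Mech}(D)-A\beta^{n_0}\mathrm{Mye}(D).$$
The constant $A\beta^{n_0}$ depends only on $\gamma$ and $\varepsilon$. ∎

*Proof of Corollary 1.* The lower bound follows from Th. 4 and Th. 2 applied to $E_L$. Conversely, if $D$ is supported on $[1,e^L]$, then $V/\mathrm{Mye}(D)$ is stochastically dominated by $E_L$. By (2), $\mathrm{Mech}$ is homogeneous in $V$ and monotone under stochastic dominance. So $\mathrm{Post}(D)/\mathrm{Mye}(D)\le\mathrm{Mech}(E_L)$. ∎

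*Proof of Remark 2.* In the menu of Step 3, give $0^\infty$ to very low cells and $1^\infty$ to very high ones, at an arbitrarily small loss. Finitely many plans remain. They have distinct quantities, and all but $0^\infty$ end in $1^\infty$. The function $\theta$ takes finitely many values, all positive and all at cell boundaries.

Perturb the tariff algorithm as follows. Along menu plans, make the total $b$-weighted payment after a prefix $\mathfrak n$ ending in 1 equal to $C(q(\mathfrak n0^\infty))+\kappa\gamma^{|\mathfrak n|}$. Raise the price of every other acceptance by 1. Runs of zeros in the nonzero menu plans have bounded length. So prices along these plans change by $O(\kappa)$, and they stay positive for small $\kappa>0$.

A menu plan of quantity $q$ still costs $C(q)$, whereas any other strategy of quantity $q$ costs strictly more. So the best response is unique in the interior of each cell. Finally, multiply all prices by $1-\kappa$, so that valuation $v$ acts as $v/(1-\kappa)$ did. As $\kappa\to0$, the intended plan is the unique best response with probability tending to 1, and the loss of revenue vanishes. ∎

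### A.5 Proof of Theorem 5

The reduction to menus in App. A.1 uses only that $\rho_t$ increases. It therefore applies here, with $\rho_t=(\delta/\gamma)^t$ and quantities in $[0,\Gamma^{\mathtt B}]$.

*An upper bound.* A *purchase interval* of round $t$ is an interval $(q,q+\gamma^t]$, where $q$ is the quantity of a $t$-round strategy. Let $\bar\rho(y)$ be the largest $\rho_t$ such that a purchase interval of round $t$ contains $y$. For a deterministic menu, $R(v)\le\int_0^{Q(v)}\bar\rho(y)\theta(y)\,dy$. Since $Q(V)\ge y$ implies $V\ge\theta(y)$, we have $\theta(y)\,\mathbb P[Q(V)\ge y]\le\mathrm{Mye}(D)$. Hence
$$G_T\le\int_0^{\Gamma^{\mathtt B}}\bar\rho(y)\,dy,\qquad\text{and in the same way}\qquad\bar G_T\le\rho_{T-1}\Gamma^{\mathtt B}.\tag{8}$$

*A lower bound.* Take strategies $\mathbf x^1,\dots,\mathbf x^k$ with quantities $0=y_0<y_1<\dots<y_k$. Let $V\in\{0,H,\dots,H^k\}$ with $\mathbb P[V\ge H^i]=H^{-i}$, so that $\mathrm{Mye}=1$. Let the menu start at the zero plan and switch to $\mathbf x^i$ at valuation $H^i$. Then $R(H^i)\ge H^i\,\Psi(\mathbf x^i,y_i-y_{i-1})$. Letting $H\to\infty$ gives
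$$G_T\ge\sum_i\Psi(\mathbf x^i,y_i-y_{i-1}).\tag{9}$$
The same bound holds for $\bar G_T$ with arbitrary plans. Choose plans with $x_{T-1}=1$, increments $y_i-y_{i-1}\le\gamma^{T-1}$, and $y_k=\Gamma^{\mathtt B}$. This shows $\bar G_T=\rho_{T-1}\Gamma^{\mathtt B}$.

*Non-Pisot $\beta$.* In (9) use the strategies that accept in the last round, one for each quantity. Their quantities form a translate of $Y_{T-1}/(1-\gamma)$ running from $\gamma^{T-1}$ to $\Gamma^{\mathtt B}$. By Th. 3,
$$G_T\ge\rho_{T-1}\sum_i\min\{\gamma^{T-1},y_i-y_{i-1}\}=\rho_{T-1}\big(\Gamma^{\mathtt B}-o(1)\big).$$

*The golden ratio.* Let $X_T$ be the set of quantities of $T$-round strategies, and regard the gaps between its consecutive points as intervals open on the left. We claim that there are two kinds of gaps.

- *Long* gaps have length $\gamma^{T-1}$ and are exactly the purchase intervals of round $T-1$.
- *Short* gaps have length $\gamma^T$, and each is the final part of a purchase interval of round $T-2$.

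This holds for $X_1=\{0,1\}$. For the inductive step, note that $X_{T+1}=X_T+\{0,\gamma^T\}$ and $\gamma^{T-1}=\gamma^T+\gamma^{T+1}$. So each long gap splits into a new long gap followed by a new short one, each short gap becomes long, and one long gap is added at the right end. This proves the claim.

The numbers $\ell_T$ and $u_T$ of long and short gaps satisfy $\ell_{T+1}=\ell_T+u_T+1$ and $u_{T+1}=\ell_T$. Hence $\ell_T=\mathrm{Fib}_{T+2}-1$ and $u_T=\mathrm{Fib}_{T+1}-1$.

By the claim, $\bar\rho=\rho_{T-1}$ on long gaps and $\bar\rho=\rho_{T-2}$ on short gaps. The right end of each gap is the quantity of a strategy whose last purchase covers that gap in the corresponding round. With these strategies, (9) matches (8), and
$$G_T=\ell_T\gamma^{T-1}\rho_{T-1}+u_T\gamma^T\rho_{T-2}.$$
This is the stated formula. Since $u_T/\ell_T\to\gamma$, the share of the total length in short gaps tends to $\gamma^2/(1+\gamma^2)$, which gives the limit. ∎
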